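# How large must an approximate information state be? Sharp model-independent bounds for partially observed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate information state (AIS) is a compression of the history that approximately predicts the reward and its own next value. Subramanian, Sinha, Seraj and Mahajan bounded the value error of planning with an AIS. We determine how many states are needed to bring this bound down to $\eta$, in the worst case over systems with $n_A$ actions and effective horizon $T$. For the Kantorovich distance with a freely chosen ground metric, the answer is $\exp(\Theta(n_AT^{3/2}/\eta))$. If the compression may use only the current state of a Markov decision process, $T^{3/2}$ becomes $T^2$. If the bound is replaced by the best one that follows from the same data, $T^{3/2}$ becomes $T$, up to a factor $\log^2T$. So a better bound can save a factor of about $\sqrt T$ in the number of bits, and no bound can save more. For the distance-based maximum mean discrepancy of order $p<2$, in any dimension, the number of bits grows as $\eta^{-\min\{1,2/(1+p)\}}$ up to logarithms. At $p=2$ it is logarithmic.

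## 1 Introduction

An agent in a partially observed system must summarize its history before it can plan. The AIS framework of Subramanian et al. (2020) gives a test for such summaries. Suppose a summary predicts the reward to within $\varepsilon$, and its own next value to within $\delta$ in an integral probability metric (IPM). Then its dynamic program is accurate to within an explicit quantity $\alpha$. The test assumes no state space model, and it covers state aggregation, belief quantization and learned latent models.

The history itself passes the test, so the usefulness of the framework depends on how small a passing summary can be. Known constructions rely on the structure of the system. Belief quantization needs a small hidden state space, and finite windows need a stable filter (Kara and Yüksel, 2022). Hutter (2014) found abstractions whose size does not depend on the system, but they do not predict their own evolution. Subramanian et al. leave the size of an AIS unrestricted, and they ask for guidance on choosing the IPM.

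We show that system-independent size bounds exist for an AIS, and we find their order. Specifically:

1. In Sec. 2, we state the results for the Kantorovich distance. The logarithm of the size has horizon exponent $2$ for state abstractions, $3/2$ for history compressions, and $1$ when $\alpha$ is replaced by the best possible bound.
2. In Sec. 3, we prove the lower bounds. They hold for every metric on the AIS space.
3. In Sec. 4, we give the corresponding constructions. These use the history to carry rounding errors forward.
4. In Sec. 5, we treat the distance-based maximum mean discrepancies (MMDs) proposed for learning an AIS. Only $p=2$ gives polynomial size.

## 2 Preliminaries: Approximate information state and its size

### 2.1 System model

A system has $n_A\ge1$ actions and finitely many observations. At a history $h$, an action $a$ gives an expected reward $r(h,a)$ and a random next history $h'$. We write $\mathbb E_{h,a}$ for expectation over $h'$, and we ignore histories of probability zero. Rewards lie in $[0,1]$ unless stated otherwise.

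The discount factor is $\gamma\in[\frac12,1)$, and $T=1/(1-\gamma)\ge2$. The optimal value functions satisfy
$$Q(h,a)=r(h,a)+\gamma\,\mathbb E_{h,a}V(h'),\qquad V(h)=\max_aQ(h,a)\in[0,T].$$
A finite Markov decision process (MDP) is a system whose observation is its state.

### 2.2 AIS and its approximation bound

Let $\mathsf Z$ be a finite metric space and $d$ an IPM on $\Delta(\mathsf Z)$. Write $\mu f=\int f\,d\mu$. Let $\rho(f)$ be the least constant such that $|\mu f-\nu f|\le\rho(f)\,d(\mu,\nu)$ for all $\mu,\nu$. We use two kinds of IPM.

1. **Kantorovich distance.** Here $\rho(f)$ is the Lipschitz constant of $f$. On the real line we denote this distance by $W$.
2. **Distance-based MMD.** Here $\mathsf Z$ lies in a Euclidean space of any dimension, $p\in(0,2]$, and
$$d_p(\mu,\nu)^2=-\tfrac12\iint\|x-y\|^p\,(\mu-\nu)(dx)\,(\mu-\nu)(dy).$$
Equivalently, $d_p(\mu,\nu)=\|\mu\Phi-\nu\Phi\|$ for a Hilbert space valued map $\Phi$ with $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|^p$ (Schoenberg, 1938). Then $\rho(f)$ is the reproducing kernel norm of $f$ modulo constants.

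**Definition 1.** An $(\varepsilon,\delta)$-AIS consists of a map $\hat\sigma$ from histories to $\mathsf Z$, a real reward function $\hat r$ and a kernel $\hat P$ such that, for all $h$ and $a$ and with $z=\hat\sigma(h)$:

- **(AP1)** $|r(h,a)-\hat r(z,a)|\le\varepsilon$.
- **(AP2)** The law of $\hat\sigma(h')$ given $(h,a)$ is within $\delta$ of $\hat P(\cdot\mid z,a)$ in $d$.

Its *size* is $|\mathsf Z|$.

Let $\hat V$ and $\hat Q$ be the optimal value functions of the MDP $(\mathsf Z,\hat r,\hat P)$. Let $\pi$ be any policy that is greedy for $\hat Q(\hat\sigma(h),\cdot)$, and put
$$\alpha=T\big(\varepsilon+\gamma\rho(\hat V)\delta\big).$$
Properties (AP1) and (AP2) give
$$\big|r(h,a)+\gamma\,\mathbb E_{h,a}\hat V(\hat\sigma(h'))-\hat Q(\hat\sigma(h),a)\big|\le\alpha/T.\tag{1}$$
The infinite-horizon theorem of Subramanian et al. (2020, Sec. 4.4) states that, for all $h$ and $a$,
$$|Q(h,a)-\hat Q(\hat\sigma(h),a)|\le\alpha,\qquad V(h)-V^\pi(h)\le2\alpha.\tag{2}$$

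The next definition captures every possible improvement of this theorem.

**Definition 2.** Given $(\mathsf Z,d,\hat r,\hat P,\varepsilon,\delta)$, the *best bound* $\alpha^*$ is the least number that can replace $\alpha$ in (2) for all systems with bounded rewards and all maps $\hat\sigma$ that satisfy (AP1) and (AP2) with these data.

Thus $\alpha^*\le\alpha$, and every valid bound computed from the same data is at least $\alpha^*$.

### 2.3 The size of an AIS

**Definition 3.** Let $N(\eta)$ be the least integer such that every system has an AIS of at most that size with $\alpha\le\eta$. Define $N^*(\eta)$ in the same way with $\alpha^*\le\eta$. Define $N^{\rm st}(\eta)$ like $N(\eta)$, but for finite MDPs and with $\hat\sigma$ a function of the current state. The metric on $\mathsf Z$ may be chosen freely in each case.

**Theorem 1.** *Let $d$ be the Kantorovich distance. There is an absolute constant $c>0$ such that, for all $n_A\ge1$, $T\ge2$ and $0<\eta\le cT$, the following hold with absolute implied constants.*

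1. ***State abstraction:*** $\log N^{\rm st}(\eta)=\Theta(n_AT^2/\eta)$.
2. ***History compression:*** $\log N(\eta)=\Theta(n_AT^{3/2}/\eta)$.
3. ***Best bound:*** $\Omega(n_AT/\eta)\le\log N^*(\eta)\le O\big(n_A(T/\eta)\log^2T\big)$.

*All three lower bounds hold already for finite MDPs.*

### 2.4 Discussion and related work

The closest earlier results concern extreme state aggregation (Hutter, 2014; Majeed and Hutter, 2021). For fixed $n_A$, they give surrogate MDPs of size polynomial in $T$ and $1/\eta$ for every system, without (AP2). Theorem 1 measures what (AP2) costs. Part 1 is the setting of the global Wasserstein bounds of Gelada et al. (2019). We know of no earlier system-independent upper bound for a Kantorovich AIS, and no lower bound that allows every ground metric.

Other lower bounds address different questions. Kutay et al. (2026) bound the loss of finite-memory controllers in a given system. Delimpaltadakis and Gleizer (2025) bound the size of abstractions that reproduce trajectories. Lobel and Parr (2024) sharpen the value bound for total variation without considering size. Bozkurt et al. (2026) use history-dependent errors, which carry more information than the data in Definition 2.

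## 3 Lower bounds on the size of an AIS

In this section $\zeta=\eta/T\le1/96$ and $U=\hat V\circ\hat\sigma$. We treat the Kantorovich distance and the MMDs with $p<2$ together, and we write $\theta=\min\{1,2/(1+p)\}$.

### 3.1 Separating two laws

Suppose $\alpha\le\eta$ and two histories have the same AIS. By (AP2) and $\gamma\ge\frac12$, the laws $\mu,\nu$ of their next AIS under a common action satisfy
$$\rho(\hat V)\,d(\mu,\nu)\le4\zeta.\tag{3}$$

Given $z_1,\dots,z_{2n}\in\mathsf Z$ and $f:\mathsf Z\to\mathbb R$, call an index $i$ *$g$-isolated* if $|f(z_i)-f(z_j)|\ge g$ for all $j\ne i$.

**Lemma 1.** *Let $\mu$ and $\nu$ be the empirical laws of the first and last $n$ points. If at least $n/4$ indices are $g$-isolated, then $\rho(f)d(\mu,\nu)\ge\kappa_ng$. Here $\kappa_n=1/8$ for the Kantorovich distance. For $d_p$ with $p<2$, $\kappa_n=c_pn^{1-1/\theta}/\log(8n)$, where $c_p\in(0,1/8]$ depends only on $p$.*

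*Proof.* At least $n/8$ isolated indices lie in the same half. Every coupling moves their mass to points where $f$ differs by at least $g$. This proves the Kantorovich case. The MMD case is proved in Appendix A. ∎

Both examples below use an *announcement* $w=(w^a)_a$, with $w^a\in\{0,1\}^m$ for each action $a$. Two announcements are *far at $a$* if their $a$-th strings differ in more than $m/4$ places. By Hoeffding's inequality,
$$\text{a set of announcements containing no far pair has density at most }e^{-n_Am/8}.\tag{4}$$

### 3.2 A random walk with announced steps

Let $s=\sqrt T/(12m)$. The positions are the points of $(T/2+s\mathbb Z)\cap[0,T]$. A position $x$ is *interior* if $|x-T/2|\le T/4$. The MDP has *resting* states $x$, and states $(x,w)$ for interior $x$. It starts at rest at $T/2$, and its reward is always $x/T$.

- An interior resting state $x$ moves to $(x,w)$ with $w$ uniform. The other resting states are absorbing.
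- At $(x,w)$, action $a$ leads to the resting state $x\pm(2j+w^a_j)s$. The sign and $j\in\{1,\dots,m\}$ are independent and uniform.

Steps have mean zero and length at most $\sqrt T/4$. The position is therefore a martingale under every policy, and $V=Q=x$.

**Proposition 1.** *If $\kappa_{2m}s\ge128\zeta$, every AIS of this MDP with $\alpha\le\eta$ has size at least $\frac12e^{n_Am/8}$.*

Bound (2) lets $U$ differ from $V$ by $\eta$, which can be far larger than $s$. The main step is to find a history after which the AIS cannot use this freedom.

*Proof.* Let $e=U-V$, so that $|e|\le\eta$. Since $U(h)\ge\hat Q(\hat\sigma(h),a)$, (1) gives $\gamma\mathbb E_{h,a}e(h')\le e(h)+\zeta$. Hence
$$\mathbb E_{h,a}e(h')\le e(h)+2\zeta\quad\text{for all }h,a.\tag{5}$$

For a history at position $x$, define
$$F(h)=e(h)+48\eta\,(x-T/2)^2/T^2 .$$
Let $F_*$ be the infimum of $F$ over histories that end at rest. Choose such a history $h_0$ with $F(h_0)\le F_*+\zeta$. The initial history has $F\le\eta$, and $F\ge2\eta$ outside the interior. So $h_0$ is interior.

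Fix an action at $h_0$, and let $h_w$ be the successor with announcement $w$. For any choice of actions $a(w)$,
$$\mathbb E_w\mathbb E_{h_w,a(w)}[F(h')-F_*]\overset{(a)}\le F(h_0)-F_*+4\zeta+\frac{48\eta}{T^2}\cdot\frac T{16}\le8\zeta,$$
where $(a)$ uses (5) twice, together with the mean and length of a step. The integrand is nonnegative. By Markov's inequality, at least half of the announcements satisfy
$$\max_a\mathbb E_{h_w,a}[F(h')-F_*]\le16\zeta.\tag{6}$$

Let $w$ and $\tilde w$ satisfy (6) and be far at $a$. Consider the $4m$ successors of $h_w$ and $h_{\tilde w}$ under $a$. Call one *bad* if $F-F_*>s/4$ there, and *good* otherwise. Since $s\ge1024\zeta$, at most $m/4$ are bad.

A good successor at position $y$ has $U\in[\psi(y),\psi(y)+s/4]$, where
$$\psi(y)=y+F_*-48\eta\,(y-T/2)^2/T^2 .$$
We have $\psi'\ge\frac12$ on $[0,T]$. So the $U$-values of good successors at different positions differ by at least $s/4$.

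More than $m$ of the $4m$ successors have a position shared with no other. Discard the bad ones among these, and also those whose $U$-value is closer than $s/8$ to that of a bad successor. Each bad successor accounts for at most two discards. At least $m/2$ remain, and they are $(s/8)$-isolated for $f=\hat V$.

Lemma 1 with $n=2m$ now gives $\rho(\hat V)d(\mu,\nu)\ge16\zeta$. By (3), $\hat\sigma(h_w)\ne\hat\sigma(h_{\tilde w})$. The result follows from (4). ∎

### 3.3 A descending chain

Now let $s=T/(6m)$. The initial state moves to a uniform announcement $w$. At $w$, action $a$ leads to $x=(2j+w^a_j)s$, with $j$ uniform in $\{1,\dots,m\}$. These two steps give no reward.

From $x\in\{s,2s,\dots,3ms\}$, under every action, the state moves to $x-s$ with probability $q=\min\{1,1/(2s)\}$ and otherwise stays. The reward is $x/T+\gamma qs\in[0,1]$. State $0$ is absorbing with no reward. The Bellman equation gives $V(x)=x$.

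**Proposition 2.** *An AIS of this MDP has size at least $e^{n_Am/8}$ in each of the following cases:*

1. *$\hat\sigma$ is a function of the state, $\alpha\le\eta$, and $\kappa_ms\ge128\zeta$;*
2. *$d$ is the Kantorovich distance, $\alpha^*\le\eta$, and $s\ge32\eta$.*

*Proof.* Fix the first action, and let $h_w$ be the history ending at $w$. By (4), it suffices to rule out $\hat\sigma(h_w)=\hat\sigma(h_{\tilde w})=z$ when $w$ and $\tilde w$ are far at some $a$.

*Case 1.* The error $e=U-V$ is a function of the state. Applying (1) to a greedy action at $x>0$, and using $|e|\le\eta$, gives $q|e(x)-e(x-s)|\le2\zeta$. Moreover $2\zeta/q=\max\{2\zeta,4\zeta s\}\le s/2$. Hence $U(x)-U(x-s)\ge s/2$.

More than $m/2$ of the $2m$ successors under $a$ are therefore $(s/2)$-isolated. Lemma 1 contradicts (3).

*Case 2.* Let $X$ and $\tilde X$ be the random successors of the two histories under $a$. By (AP2), we can couple both with one variable $Z\sim\hat P(\cdot\mid z,a)$ so that
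$$\mathbb E\operatorname{dist}(\hat\sigma(X),Z)\le\delta,\qquad\mathbb E\operatorname{dist}(\hat\sigma(\tilde X),Z)\le\delta .$$
In each outcome, let $X^+$ be the one of $X,\tilde X$ with the larger value $V$, and let $X^-$ be the other. This does not change the sum of the two distances. So one of the variables $X^\pm$, say $X^\circ$, satisfies $\mathbb E\operatorname{dist}(\hat\sigma(X^\circ),Z)\le\delta$.

Build a new system that starts as the old one does at $h_w$, except that after an initial action $a$ it reveals $X^\circ$ and continues from there. Copy the values of $\hat\sigma$. This system satisfies (AP1) and (AP2) with the same data.

By the definition of $\alpha^*$, the numbers $\gamma\mathbb EV(X)$, $\gamma\mathbb EV(\tilde X)$ and $\gamma\mathbb EV(X^\circ)$ are all within $\eta$ of $\hat Q(z,a)$. But the third differs from the average of the first two by
$$\tfrac\gamma2\,\mathbb E|V(X)-V(\tilde X)|\overset{(a)}>\tfrac s{16}\ge2\eta,$$
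where $(a)$ holds because, with probability above $1/4$, $X$ is at a position that $\tilde X$ never takes. This is a contradiction. ∎

For the Kantorovich distance, the largest admissible $m$ has order $T^2/\eta$ in Proposition 2(1), $T^{3/2}/\eta$ in Proposition 1, and $T/\eta$ in Proposition 2(2). This proves the lower bounds of Theorem 1.

### 3.4 Discussion and related work

The lower bounds concern certification, and the control problems themselves are easy. In the random walk every policy is optimal and $Q$ depends only on $x$, yet the AIS must record a constant fraction of the bits of the announcement.

The walk is also a partially observed system with only $(T^2/\eta)^{O(n_A)}$ hidden states. To see this, draw the next step for each action first, and treat $w$ as a noisy observation of these steps.

The bounds cover total variation, which is the Kantorovich distance for a discrete metric. They also cover the observation-predicting form of AIS, since it implies (AP2). Adding a paraboloid and passing to a near-minimum is a standard device from elliptic maximum principles (Caffarelli and Cabré, 1995).

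## 4 Constructing a small AIS

In this section $0<\beta\le T/32$ and $\zeta=\beta/T$. We will take $\beta$ proportional to $\eta$. We write $\lfloor x\rfloor_\zeta$ for $x$ rounded down to a multiple of $\zeta$.

The AIS will store an approximate value $U$ and, for each action, a description of the law of the next $U$. We round $U$ to keep these descriptions short. The variance of the next value determines how coarse the rounding can be.

Let $B(x)=(1-x/T)^2$, and let $v$ denote the variance of $V(h')$ given $(h,a)$. Then
$$\mathbb E_{h,a}B(V(h'))=B(\mathbb E_{h,a}V(h'))+\frac v{T^2}\overset{(a)}\ge B(V(h))-\frac2T+\frac v{T^2},\tag{7}$$
where $(a)$ holds because $\mathbb E_{h,a}V(h')\le V(h)+1$, and $B$ is decreasing and $(2/T)$-Lipschitz on $[0,T]$.

### 4.1 Counting and rounding laws

**Lemma 2.** *Let $G\subset\mathbb R$ have at most $n$ points, let $S>0$, and let $k=\lceil48S/\zeta\rceil$. Consider the laws of $y_0+Y$, where $|y_0|\le3T$, $Y\in G$ and $\mathbb EY^2\le S^2$. They can be partitioned into $O(T/\zeta)\binom{n+2k}n$ classes of $W$-diameter at most $\zeta$.*

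*Proof.* Let $\phi(t)=t^{1/3}-(1-t)^{1/3}$, and let $F$ be the distribution function of $Y$. Record $y_0$ to within $\zeta/2$, and record $\lfloor k\phi(F(x))\rfloor$ for each $x\in G$. The latter is a nondecreasing sequence in $\{-k,\dots,k\}$, which gives the count.

If $F$ and $\tilde F$ have the same record, then $|F^{1/3}-\tilde F^{1/3}|\le1/k$ everywhere. For $x<0$, Chebyshev's inequality gives
$$|F(x)-\tilde F(x)|\le\tfrac3k\max\{F(x),\tilde F(x)\}^{2/3}\le\tfrac3k\min\{1,(S/|x|)^{4/3}\}.$$
The same final bound holds for $x>0$, by using $1-F$. Integrating gives $W\le24S/k\le\zeta/2$ for the laws of $Y$, and the shift adds at most $\zeta/2$. ∎

We will use the estimate
$$\log\binom{n+k}n\le\min\big\{2\sqrt{nk},\ n+n\log(1+k/n)\big\}.\tag{8}$$
The second bound is standard. The first follows from $\binom{n+k}n=\sum_j\binom nj\binom kj\le\sum_j(nk)^j/j!^2\le e^{2\sqrt{nk}}$.

**Lemma 3.** *For $i\in\{1,2\}$ there is a family $\mathcal L_i$ of laws on $\mathbb R$, partitioned into $M_i$ classes of $W$-diameter at most $\zeta$, with the following properties.*

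1. *$\log M_1=O((T/\beta)\log^2T)$ and $\log M_2=O(T^{3/2}/\beta)$. Each law in $\mathcal L_2$ has $O(T^{3/2}/\beta)$ atoms.*
2. *Let $X$ take finitely many values in a subinterval of $[-T,2T]$ of length at most $2T$. For either choice of sign, there is a function $D\in[0,\beta]$ of $X$ such that $X\mp(D-\mathbb ED)$ has its law in $\mathcal L_i$, and*
$$\mathbb E(D/\beta)^{2/i}\le\frac1{2T}+\frac{2\operatorname{Var}X}{T^2}.\tag{9}$$

*Proof.* Let $S$ range over the numbers $2^l\sqrt T\le2T$ with $l\ge0$ an integer. For each $j\ge0$ with $S_j=2^jS\le2T$, put $\Delta_j=\beta(S_j/2T)^i$. Let $G_S$ be the union over $j$ of the multiples of $\Delta_j$ of absolute value at most $2S_j+\Delta_j$.

Every $y\in[-2T,2T]$ has a point of $G_S$ on each side within distance $\beta(\max\{S,|y|\}/2T)^i$. Summing $4S_j/\Delta_j+3$ over $j$ gives
$$|G_S|=O\big((T/\beta)\log T\big)\ \text{ for }i=1,\qquad|G_S|=O\big(T^2/(\beta S)\big)\ \text{ for }i=2.$$

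Let $\mathcal L_i$ be the union, over the $O(\log T)$ values of $S$, of the families of Lemma 2 for $G_S$ and $2S$. There $k=O(S/\zeta)$. For $i=1$, use the second bound in (8), with $n$ of order $(T/\beta)\log T$ and $k/n=O(T)$. For $i=2$, the first bound in (8) gives
$$O\bigg(\sqrt{\frac{T^2}{\beta S}\cdot\frac S\zeta}\bigg)=O(T^{3/2}/\beta)$$
for every $S$. The remaining factors add $O(\log(T^2/\beta))$ to $\log M_i$, which is absorbed. Since $S\ge\sqrt T$, the bound on atoms also follows.

For part 2, take the least $S$ with $S^2\ge\operatorname{Var}X$. It exists because $\operatorname{Var}X\le T^2$, and it satisfies $S^2\le T+4\operatorname{Var}X$. Round $X-\mathbb EX$ down or up, according to the sign, to $Y=X-\mathbb EX\mp D\in G_S$. Then
$$\mathbb E(D/\beta)^{2/i}\le\frac{S^2+\operatorname{Var}X}{4T^2}\le\frac{S^2}{2T^2}.$$
This gives (9). It also gives $\mathbb ED^2\le S^2$, and hence $\mathbb EY^2\le4S^2$. Finally, $X\mp(D-\mathbb ED)=y_0+Y$ with $y_0=\mathbb EX\pm\mathbb ED$. ∎

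### 4.2 An AIS for the bound $\alpha$

Let $\Lambda$ be an upper bound on $\rho$ of the first coordinate, over all finite subsets of $[-3T,3T]^2$. For the Kantorovich distance we take $\Lambda=1$.

**Lemma 4.** *Let $U$ map histories to $[-T,2T]$, with*
$$\big|U(h)-\max_a\{r(h,a)+\gamma\mathbb E_{h,a}U(h')\}\big|\le K\zeta\quad\text{for all }h.\tag{10}$$
*Let $u=\lfloor U\rfloor_\zeta$. Suppose the laws of $u(h')$ given $(h,a)$ fall into $M$ classes of $d$-diameter at most $2\zeta/\Lambda$. Then there is an AIS with $\alpha\le(K+5)\beta$ and $\log|\mathsf Z|=O(n_A\log(MT/\zeta))$.*

*Proof.* The *code* of $h$ lists $u(h)$ and, for each $a$, the number $\lfloor r(h,a)\rfloor_\zeta$ and the class of the law of $u(h')$. The number of codes satisfies the stated bound.

Choose a representative history $h_z$ for each code $z$, and place $z$ at $(u(h_z),\tau_z)\in\mathbb R^2$. Take the tags $\tau_z$ distinct, and so small that erasing them moves any law by at most $\zeta/(2\Lambda)$. Let $\hat\sigma$ send each history to its code.

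Let $\hat P(\cdot\mid z,a)$ be the law of $\hat\sigma(h')$ given $(h_z,a)$. Then (AP2) holds with $\delta=3\zeta/\Lambda$. Put
$$\hat r(z,a)=r(h_z,a)+u(h_z)-\max_{a'}\{r(h_z,a')+\gamma\mathbb E_{h_z,a'}u(h')\}.$$
By (10), (AP1) holds with $\varepsilon=(K+2)\zeta$. The first coordinate solves the Bellman equation of this model, so it equals $\hat V$. Hence $\rho(\hat V)\le\Lambda$ and $\alpha\le(K+5)T\zeta$. ∎

*Upper bound in Theorem 1(1).* Take $U=V$, $K=0$ and $\beta=\eta/5$. Lemma 2 with $G=\zeta\mathbb Z\cap[0,T]$ and $S=T$ gives $\log M=O(T^2/\beta)$. In an MDP the resulting code depends only on the state. ∎

With access to the history, we can choose a better $U$.

**Proposition 3.** *Every system has a function $U$, with values in $[-T,2T]$, that satisfies (10) with $K=65$ and is such that the law of $U(h')$ given any $(h,a)$ lies in $\mathcal L_2$.*

*Proof.* Let $b(h)=16\beta(1+B(V(h)))\in[16\beta,32\beta]$. We construct $e=U-V$ by forward induction, keeping $|e|\le b$. Start with $e=0$.

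Given $e(h)$, move it toward zero by $33\zeta$, stopping at zero, and call the result $\bar e$. By symmetry assume $\bar e\ge0$. Fix $a$ and write $\mathbb E$ for $\mathbb E_{h,a}$. Then
$$\mathbb Eb(h')-\bar e\ge\zeta+16\beta v/T^2.\tag{11}$$
For $\bar e>0$ this follows from (7) and $\bar e\le b(h)-33\zeta$. For $\bar e=0$ it follows from $v\le T^2/4$.

Let $\lambda=\bar e/\mathbb Eb(h')\in[0,1]$ and $X=V(h')+\lambda b(h')$. Since $32\zeta\le1$, $X$ is a $2$-Lipschitz function of $V(h')$. So Lemma 3 applies, and $\operatorname{Var}X\le4v$. Using it with $i=2$, set $U(h')=X-D+\mathbb ED$. Equivalently,
$$e(h')=\lambda b(h')-D+\mathbb ED .$$
For every successor $h'$,
$$\mathbb ED\overset{(a)}\le\frac\zeta2+\frac{8\beta v}{T^2}\overset{(b)}\le\frac{1-\lambda}2\,\mathbb Eb(h')\overset{(c)}\le(1-\lambda)b(h'),$$
where $(a)$ is (9), $(b)$ is (11), and $(c)$ uses the range of $b$. Hence $-\beta\le e(h')\le b(h')$, which completes the induction.

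We have $\mathbb E_{h,a}e(h')=\bar e$ for every $a$. So the left side of (10) equals $|e(h)-\gamma\bar e|\le33\zeta+32\zeta$. ∎

*Upper bound in Theorem 1(2).* Take this $U$, with $\beta=\eta/70$. Rounding $U$ to $u$ increases $W$-diameters by at most $\zeta$. So Lemma 4 applies with $M=M_2$. ∎

### 4.3 A smaller AIS for the best bound

The last construction paid for the mean rounding error. The best bound lets us pay only for its variance. Each state will carry an interval that contains the true value in every compatible system.

**Proposition 4.** *Every system has a Kantorovich AIS with $\alpha^*\le18\beta$ and $\log|\mathsf Z|=O(n_A(T/\beta)\log^2T)$.*

*Proof.* **Centers and radii.** Again write $U=V+e$ and start with $e=0$. Let $\bar e(h)$ be $e(h)$ clipped to $[-\beta,\beta]$. For each $a$, apply Lemma 3 with $i=1$ to $X=V(h')+\bar e(h)$, and set $e(h')=\bar e(h)-D+\mathbb ED$. Then $|e|\le2\beta$, $\mathbb E_{h,a}e(h')=\bar e(h)$, and the law of $U(h')$ lies in $\mathcal L_1$.

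Let $\chi(x)=x^2/(2\beta)$ for $|x|\le\beta$, and $\chi(x)=|x|-\beta/2$ otherwise. Define
$$R(h)=16\beta+\chi(e(h))-\beta B(V(h)),\qquad\bar R(h)=16\beta+\chi(\bar e(h))-\beta B(V(h)).$$
Then $R-\bar R=|e-\bar e|$, $R\in[15\beta,18\beta]$ and $\bar R\in[15\beta,17\beta]$. Since $\chi'$ is $(1/\beta)$-Lipschitz, (9) gives
$$\mathbb E_{h,a}\chi(e(h'))\le\chi(\bar e(h))+\frac{\mathbb ED^2}{2\beta}\le\chi(\bar e(h))+\frac\zeta4+\frac{\beta v}{T^2}.$$
The variance term cancels against the one in (7), leaving
$$\mathbb E_{h,a}R(h')\le\bar R(h)+3\zeta.\tag{12}$$

**The model.** The code of $h$ lists $\lfloor V(h)\rfloor_\zeta$, $\lfloor e(h)\rfloor_\zeta$ and, for each $a$, the number $\lfloor r(h,a)\rfloor_\zeta$ and the class of the law of $U(h')$. Within a code, each of $U$, $R$ and $\bar R$ varies by at most $2\zeta$. Choose representatives $h_z$.

We work in $\mathbb R^3$ with the $\ell_1$ metric, and denote the first two coordinates of a point by $u(z)$ and $R(z)$. There are three kinds of states.

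- A code $z$ is placed at $(U(h_z),R(h_z),\tau_z)$, with distinct tags $\tau_z\in(0,\zeta]$. Its reward is $r(h_z,a)$. Its kernel is the law, given $(h_z,a)$, of the *auxiliary* point $(\lfloor U(h')\rfloor_\zeta,\ \bar R(h_z)-2\beta,\ 0)$.
- An auxiliary point $z$ gives reward $u(z)$ and moves to $\dagger$.
- The point $\dagger=(0,2\beta,L)$ is absorbing with no reward. The number $L$ is chosen large below.

The map $\hat\sigma$ sends each history to its code. There are $O(T/\zeta)$ auxiliary points per code, so the size is as claimed. Property (AP1) holds with $\varepsilon=\zeta$.

For (AP2), let $\hat\sigma(h)=z$. Couple the successors of $(h,a)$ and $(h_z,a)$ so that their $U$-values differ by at most $\zeta$ on average. Compare the code of the former with the auxiliary point of the latter.

- The first coordinates differ by at most $4\zeta$ on average.
- The difference of the second coordinates is nonnegative, by the ranges of $R$ and $\bar R$. By (12), its mean is at most $2\beta+7\zeta$.
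- The third coordinates differ by at most $\zeta$.

So (AP2) holds with $\delta=2\beta+12\zeta$.

**A one-step inequality.** Fix $z$ and $a$, let $\nu=\hat P(\cdot\mid z,a)$, and let $\mu$ be any law with $d(\mu,\nu)\le\delta$. We claim that
$$\varepsilon+\gamma\big(|\mu u-\nu u|+\mu R\big)\le R(z)-|\hat V(z)-u(z)|.\tag{13}$$

Suppose first that $z$ is auxiliary or $\dagger$. Then $\hat V(z)=u(z)$ and $R(z)\ge2\beta$. The mass of $\mu$ away from $\dagger$ is at most $\delta/(L-\zeta)$. So for large $L$ the left side is at most $\zeta+\gamma(2\beta+\zeta)\le2\beta$.

Now let $z$ be a code. The functions $R\pm u$ are $1$-Lipschitz, so
$$|\mu u-\nu u|+\mu R\le\nu R+\delta=\bar R(h_z)+12\zeta .$$
Since $(1-\gamma)\bar R\ge15\zeta$, the left side of (13) is at most $\bar R(h_z)-2\zeta$. On the other hand, for every action $a'$, $\hat Q(z,a')$ is within $\zeta$ of $Q(h_z,a')+\gamma\bar e(h_z)$. Thus $|\hat V(z)-u(z)|\le|e(h_z)-\bar e(h_z)|+2\zeta$. The right side of (13) is therefore at least $\bar R(h_z)-2\zeta$, which proves the claim.

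**The bound.** Take any system with bounded rewards and any $\hat\sigma$ that satisfy (AP1) and (AP2) for this model. From here on, $r$, $V$ and $Q$ refer to that system. Let $f^\pm=(u\pm R)\circ\hat\sigma$ and $z=\hat\sigma(h)$. Every kernel $\nu$ is supported where $\hat V=u$, so (13) gives
$$\big|r(h,a)+\gamma\mathbb E_{h,a}f^\pm(h')-\hat Q(z,a)\big|\le R(z)-|\hat V(z)-u(z)|.\tag{14}$$
It follows that $r(h,a)+\gamma\mathbb E_{h,a}f^+(h')\le f^+(h)$ for every action. Likewise, $r(h,a)+\gamma\mathbb E_{h,a}f^-(h')\ge f^-(h)$ for every greedy action. Iterating these inequalities gives
$$f^-\le V^\pi\le V\le f^+ .$$
Hence $V-V^\pi\le36\beta$, and (14) gives $|Q(h,a)-\hat Q(z,a)|\le18\beta$. ∎

Taking $\beta=\eta/18$ completes the proof of Theorem 1.

### 4.4 Discussion and related work

Inequality (7) is a local form of the total variance argument of Azar et al. (2013). Lemma 2 adapts the classical count of monotone functions (van der Vaart and Wellner, 1996, Sec. 2.7). The comparison with $f^\pm$ is the usual one in robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005).

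In Proposition 4, $\delta$ has order $\eta$, so $\alpha$ is typically of order $T\eta$. The saving comes from the direction of the prediction error: the true successors spend almost all of $\delta$ on widening their intervals, and $\rho(\hat V)\delta$ cannot detect this. The saving is also real for a single system, since Propositions 1 and 4 both apply to the random walk.

These constructions are existence results. They use $V$, and the resulting AIS need not be updatable from its previous value and the new observation.

## 5 AIS with a distance-based MMD

Subramanian et al. train with $d_2$ and suggest smaller $p$, such as the energy distance $p=1$, for stochastic environments. Let $N_p(\eta)$ be the quantity $N(\eta)$ for $d_p$, with the embedding and its dimension chosen freely.

**Theorem 2.** *Let $\ell=\log(T^2/\eta)$ and $\theta=\min\{1,2/(1+p)\}$. For $\eta/T$ small enough, the following hold. All constants depend only on $p$.*

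1. *For $0<p\le1$: $\ \Omega\big(n_AT^{3/2}/(\eta\ell)\big)\le\log N_p(\eta)\le O\big(n_A\ell\,T^{3/2}/\eta\big)$.*
2. *For $1<p<2$: $\ \Omega\big(n_A(T^{3/2}/(\eta\ell))^\theta\big)\le\log N_p(\eta)\le O\big(n_A(T^2/\eta)^\theta\big)$.*
3. *For $p=2$: $\ \log N_2(\eta)=O(n_A\ell)$.*

*Proof.* The hypothesis of Proposition 1 holds when $m^{1/\theta}\log(16m)$ is at most a small multiple of $T^{3/2}/\eta$. Taking $m$ of order $(T^{3/2}/(\eta\ell))^\theta$ gives both lower bounds.

For the upper bounds we use Lemma 4. For $p<2$, in the plane, $d_p(\mu,\nu)^2$ is a constant multiple of
$$\int|\varphi_\mu(\xi)-\varphi_\nu(\xi)|^2\,\|\xi\|^{-2-p}\,d\xi,$$
where $\varphi$ denotes the characteristic function (Székely and Rizzo, 2013). Take a smooth compactly supported function that equals the first coordinate on $[-3,3]^2$. By Fourier inversion and the Cauchy–Schwarz inequality, its $\rho$ is bounded by a constant depending only on $p$. Scaling by $T$ shows that we can take $\Lambda=C_pT^{1-p/2}$.

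*Part 1.* Use $U$ from Proposition 3. Each law of $u(h')$ has at most $n=O(T^{3/2}/\beta)$ atoms, chosen from $O(T/\zeta)$ points. Record its support, and record its weights to within a small multiple of $\zeta/(nT)$. Since $d_p(\mu,\nu)\le(4T)^{p/2}\|\mu-\nu\|_1$, the classes have the required diameter. Their number satisfies $\log M=O(n\ell)$.

*Part 2.* Use $U=V$. After scaling, we must cover the convex hull of $\Phi([0,1])$ at a radius of order $\zeta/T$. This curve has covering numbers $O(t^{-2/p})$ at radius $t$.

If a bounded subset of a Hilbert space has covering numbers $O(t^{-k})$, then the logarithms of the covering numbers of its convex hull are $O(t^{-2k/(k+2)})$ (Ball and Pajor, 1990; see also van der Vaart and Wellner, 1996, Theorem 2.6.9). With $k=2/p$, we get $\log M=O((T^2/\beta)^{2/(1+p)})$.

*Part 3.* The distance $d_2$ is the distance between means, so $\Lambda=1$. Use $U=V$ and record the mean of $u(h')$ to within $\zeta$. Then $M=O(T/\zeta)$. ∎

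Part 3 is the idea of value-aware models (Farahmand et al., 2017; Grimm et al., 2020) written as an AIS, and we include it for contrast. Parts 1 and 2 show that lowering $p$ by any amount makes the worst-case size exponential, however large the latent dimension is.

## 6 Conclusion

Every system with finitely many actions has a finite Kantorovich AIS, with a size bound that does not depend on its observations or hidden states. Under the bound of Subramanian et al., the worst-case number of bits is $\Theta(n_AT^{3/2}/\eta)$. Access to the history saves a factor $\sqrt T$ over state abstraction, even in fully observed systems. The best possible bound saves a second factor $\sqrt T$, up to logarithms, and the remaining $n_AT/\eta$ bits cannot be avoided.

Apart from the logarithms in Theorem 2, two gaps remain: the factor $\log^2T$ in Theorem 1(3), and the dependence on $T$ in Theorem 2(2).

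## Appendix A. Proof of Lemma 1 for the distance-based MMD

We first show, by a Vitali-type selection, that many indices with isolated values are also isolated in space. We then bound the MMD using Gaussian kernels, in the spirit of the estimates for distance matrices of Narcowich and Ward (1991) and Ball (1992).

Scale $f$ so that $g=1$. Write $\rho=\rho(f)$, $q=\min\{p,1\}$, $P=p/q=\max\{p,1\}$ and $\ell_n=\log(8n)$.

**Step 1.** *Let $\tau>0$. Suppose that at least $n/8$ isolated indices $i$ have some $j\ne i$ with $\|z_i-z_j\|\le\tau$. Then*
$$\rho^2\tau^p\ge\frac{n^{2-P}}{3168\,\ell_n}.\tag{15}$$

The *gap* of a pair of indices is $|f(z_i)-f(z_j)|$. Call a pair with gap $\omega$ *steep* if $\omega\ge1$ and $\|z_i-z_j\|\le\tau\omega^{1/q}$. While the surviving indices contain a steep pair, perform the following round, numbered $k=1,2,\dots$

- Choose a surviving steep pair with the largest gap $\omega_k$.
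- Name its points $x_k$ and $y_k$ so that $I_k=[f(y_k),f(x_k)]$ has length $\omega_k$.
- Delete all indices whose value is within $4\omega_k$ of $I_k$.

There are at most $n$ rounds, and $\omega_1\ge\omega_2\ge\dots\ge1$. Let $A=\sum_k\omega_k$.

Each index in the hypothesis belongs to a steep pair. Consider the first round $k$ that deletes a member of that pair. The gap of the pair is at most $\omega_k$, so the value of the index is within $5\omega_k$ of $I_k$. This neighborhood contains at most $11\omega_k+1\le12\omega_k$ isolated values. Hence $A\ge n/96$.

For $j<k$, the distance $\Delta_{jk}$ between $I_j$ and $I_k$ exceeds $4\omega_j$. By the maximality of $\omega_j$, a point of pair $j$ and a point of pair $k$ do not form a steep pair. So they are more than $\tau\Delta_{jk}^{1/q}$ apart. The segments $[x_j,y_j]$ and $[x_k,y_k]$ each have at most a quarter of this length. The segments are therefore at least $\tau\Delta_{jk}^{1/q}/2$ apart.

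Let $D_k=\Phi(x_k)-\Phi(y_k)$. Then $\|D_k\|^2\le\tau^p\omega_k^P$, and
$$\langle D_j,D_k\rangle=\tfrac12\big(\|x_j-y_k\|^p+\|y_j-x_k\|^p-\|x_j-x_k\|^p-\|y_j-y_k\|^p\big).$$
This is a mixed second difference of $\|\cdot\|^p$, whose Hessian at $x$ has operator norm at most $p\|x\|^{p-2}$. Therefore
$$|\langle D_j,D_k\rangle|\le4\tau^p\Big(\frac{\omega_j\omega_k}{\Delta_{jk}^2}\Big)^{1/q}\Delta_{jk}^P\le4\tau^p\omega_j\omega_k\Delta_{jk}^{P-2}.$$

Fix $j$. The intervals $I_k$ with $k>j$ are disjoint, with total length $A_j\le\min\{A-\omega_j,n\omega_j\}$. Every point of $I_k$ is at a distance between $\omega_j$ and $2\Delta_{jk}$ from $I_j$. Comparing with an integral on each side of $I_j$ gives
$$\sum_{k>j}\omega_k\Delta_{jk}^{P-2}\le4\int_{\omega_j}^{\omega_j+A_j}t^{P-2}\,dt\le4A^{P-1}\ell_n .$$
Thus $\|\sum_kD_k\|^2\le33\,\tau^pA^P\ell_n$.

Applying the definition of $\rho$ to the empirical laws of $(x_k)$ and $(y_k)$ gives $A\le\rho\|\sum_kD_k\|$. Together with $A\ge n/96$, this proves (15).

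**Step 2.** Choose $\tau$ so that $\rho^2\tau^p=n^{2-P}/(4000\,\ell_n)$. By Step 1, there is a set $J$ of at least $n/8$ indices that have no other index within distance $\tau$.

Let $a_i=1$ for $i\le n$ and $a_i=-1$ otherwise. Put
$$\Gamma(t)=\sum_{i,j}a_ia_je^{-t\|z_i-z_j\|^2}.$$
The Gaussian kernel is positive semidefinite, so $\Gamma\ge0$. For the same reason, the terms with both indices outside $J$ have a nonnegative sum. For $t\ge\ell_n/\tau^2$ we therefore have
$$\Gamma(t)\ge|J|-4n|J|e^{-t\tau^2}\ge|J|/2\ge n/16 .$$

For $p<2$, $\|x\|^p$ is a constant multiple of $\int_0^\infty(1-e^{-t\|x\|^2})\,t^{-1-p/2}\,dt$. Since $\sum_ia_i=0$,
$$n^2d_p(\mu,\nu)^2=C\int_0^\infty\Gamma(t)\,t^{-1-p/2}\,dt\ge C'n\,\tau^p\ell_n^{-p/2},$$
where $C,C'>0$ depend only on $p$. Substituting the value of $\tau$ gives
$$\rho\,d_p(\mu,\nu)\ge c_p\,n^{(1-P)/2}/\ell_n .$$
Since $(1-P)/2=1-1/\theta$, this proves the lemma. ∎
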